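# Learning Before Clustering Over Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a multi-task network gain from cooperating with their own cluster, but they may not know who belongs to it. In dimension $M$, finding out by comparing local estimates takes on the order of $M$ samples per agent, and the best pairwise test takes $\sqrt M$. We show that planar networks can avoid this cost in polynomial time. The costs are arbitrary convex Lipschitz functions on the unit ball, and the gradient noise is independent with bounded variance in each direction. Clusters are connected but may have any shape. No separation, genericity or initialization is assumed. If the average cluster size is at least $n$, where $n\le M^2$, the network-average risk comes within any fixed tolerance of the best clustered solution with $\tilde O(\sqrt M/n^{1/4}+M/n)$ samples per agent, whatever the size of the network. For $n=M^2$ this is polylogarithmic in $M$. We also prove two lower bounds for low-degree polynomial estimators, valid up to logarithmic factors. On two stacked square grids they need $\sqrt M$ samples for every polynomial cluster size. On a planar network they can need $\sqrt M/n^{1/3}$. The gap between the exponents $1/4$ and $1/3$ remains open.

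## I. Introduction

In a multi-task network, different clusters of agents pursue different parameter vectors [1]–[4]. A cluster of $n$ agents that knows its membership can pool data and divide the sampling effort by $n$. Zhao and Sayed [1] asked how to obtain this benefit when the clusters are connected but unknown, their objectives are unrelated, and the risks are general convex functions. In their scheme, each agent or known group first learns its own minimizer, and neighbors then compare estimates against a threshold. Related rules appear in [2], [3], [5].

This order of operations is expensive in high dimension. Suppose the minimizers lie in the unit ball of $\mathbb R^M$ and the gradient noise has unit variance in each direction. An isolated agent needs on the order of $M$ samples before its estimate is worth comparing. Cooperation therefore starts only after the agent has solved its own problem to constant accuracy. Testing is cheaper than estimation: two agents can be compared with about $\sqrt M$ samples, and not with fewer [6]. This fact underlies the averaging methods of [7].

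Fewer samples suffice when there are few clusters. For mixtures of $Q$ separated linear regressions, a spectral step replaces $\sqrt M$ by about $\sqrt Q$ [8]. Moment methods cluster Gaussian mixtures at nearly optimal separation, given a number of points that is a large polynomial in $Q$ [9]. Low-rank and clustered structure under general convex losses is studied in [10], [11]. In a large network, however, the number of clusters can far exceed their size. For unstructured Gaussian mixtures in that regime, low-degree lower bounds indicate that efficient methods cannot improve on $\sqrt M$ [12], [13].

The topology is the remaining resource. Graph denoising methods use it when few links join different clusters [14]. Connectivity alone does not ensure this, since thin winding clusters can make a constant fraction of all links cross a boundary. Fitting a connected partition directly is also NP-hard to approximate, even on subgraphs of the grid [15].

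In this article we show that planarity lets the agents learn without first being clustered. The result holds for arbitrary convex Lipschitz costs and compares the algorithm with every connected clustering at once. The minimizers may be arbitrarily close, linearly dependent, or arranged so that local averages cancel. The costs need not share minimizers at all.

The reason is that connected clusters in the plane cannot cross. Clusters that pass together through one small part of the network must, for the most part, pass together through many others. These parts can recognize each other through the second moments of their gradients, although individual agents cannot. Pooling them yields a subspace of lower dimension. In that subspace smaller parts can be compared, and the process repeats. Each agent finally runs stochastic gradient descent in a subspace of polylogarithmic dimension.

Several tools are borrowed. We use planar separators [16], the sampling argument of Clarkson and Shor [17], subspace estimation from products of independent samples as in [8], and an energy-increment argument in the style of Frieze and Kannan [18]. The lower bounds rest on the cumulant inequality of Schramm and Wein [19], with conditioning on latent variables as in [20]. They also use the unpredictable walks of [21], [22], which were applied to path detection in [23].

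*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B$ for the unit ball of $\mathbb R^M$, $\Pi_V$ for the orthogonal projector onto $V$, and $\preceq$ for the semidefinite order. For a random scalar, $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Problem Formulation

A connected network has $N\ge2$ agents, and agent $k$ has a cost $J_k:\mathbb B\to\mathbb R$.

**Definition 1 (Profiles and clusters).** A *profile* is a collection $\theta=(\theta_1,\dots,\theta_N)\in\mathbb B^N$. Its *clusters* are the maximal connected sets of agents on which it is constant. Their number is $Q(\theta)$. The *risk* of the profile is
$$J(\theta)=\frac1N\sum_{k=1}^NJ_k(\theta_k).$$

The agents seek a profile $\hat w$ whose risk is nearly as small as that of every profile with few clusters. The output $\hat w$ need not have few clusters itself.

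In the model of [1], the individual minimizers $w_k^o$ are constant on $Q$ connected sets, and one takes $\theta=w^o$. Our formulation also covers costs for which no exact cluster structure exists.

## III. Models and Assumptions

**Assumption 1 (Topology).** The network is planar and known. Nothing is known about the clusters.

**Assumption 2 (Cost functions).** Each $J_k$ is convex and differentiable, and $\|\nabla J_k(w)\|\le1$ on $\mathbb B$.

**Assumption 3 (Gradient noise).** A *sample* taken by agent $k$ at a point $w$ is a random vector whose law depends only on $(k,w)$. It has mean $\nabla J_k(w)$ and covariance at most $\sigma^2I_M$. All samples use independent randomness.

The total noise power may thus be $\sigma^2M$. After scaling, these assumptions cover logistic regression with bounded feature second-moment matrix. They also cover least-mean-squares estimation with minimizers in $\mathbb B$, Gaussian regressors of bounded covariance, and bounded noise variance. The feature distributions may differ between agents.

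Unlike [1], we need neither strong convexity nor fourth moments. We do require a bounded domain and noise that is independent across agents.

## IV. Proposed Algorithm and Main Results

### A. Main Results

**Theorem 1 (Learning over planar networks).** Let Assumptions 1–3 hold, and fix $0<\delta<1/2$ and $1\le n\le M^2$. There is a randomized algorithm that takes at most
$$T=\Big(\frac{C\log 2M}{\delta}\Big)^{C}\bigg[1+\sigma^2\Big(\frac{\sqrt M}{n^{1/4}}+\frac Mn\Big)\bigg]\tag{1}$$
samples per agent and whose output satisfies, for every profile $\theta$,
$$\mathbb E\,J(\hat w)\le J(\theta)+\delta\Big(1+\frac{n\,Q(\theta)}N\Big).\tag{2}$$
After polynomial-time preprocessing of the topology, the computation and communication per agent, averaged over the network, are polynomial in $M$, $1/\delta$ and $\sigma$.

For fixed $\delta$ and $\sigma$, the choice $n=M^2$ makes (1) polylogarithmic in $M$. For $n\le M^{2/3}$, the bound is $\tilde O(M/n)$, which is needed even for Gaussian means with known clusters.

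**Corollary 1 (Estimation and link decisions).** Suppose also that each $J_k$ is $\nu$-strongly convex with minimizer $w_k^o\in\mathbb B$, and that $Q(w^o)\le N/n$. Then
$$\frac1N\sum_k\mathbb E\|\hat w_k-w_k^o\|^2\le\frac{4\delta}\nu .$$
Suppose further that degrees are at most $d_{\max}$ and that distinct minimizers of neighbors are at least $\Delta$ apart. Then the rule that keeps a link when $\|\hat w_k-\hat w_\ell\|<\Delta/2$ errs on at most $64d_{\max}\delta N/(\nu\Delta^2)$ links in expectation.

*Proof.* The first claim follows from (2) and strong convexity. A wrong decision requires an endpoint with error at least $\Delta/4$, so the second follows from Markov's inequality. ∎

The lower bounds concern the *Gaussian model*. Here $J_k(w)=\frac14\|w-x_k\|^2$, and agent $k$ observes $T$ independent vectors with law $\mathcal N(x_k,I_M)$. These observations are equivalent to gradient samples with $\sigma=1/2$. An estimator has *degree* $D$ if every coordinate of every $\hat w_k\in\mathbb R^M$ is a polynomial of degree at most $D$ in the observations of the whole network.

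**Theorem 2 (Low-degree barriers).** Let $h\ge4$ be a power of two, and let $M,T,D\ge1$.

(a) Put $n=h$. There are a grid with two layers and $O(n^2\log^2n)$ agents, and a random $x$ all of whose clusters have at least $n$ agents, with the following property. If $T\le\sqrt M/(CD\log n)^C$, every estimator of degree $D$ satisfies
$$\frac1N\sum_k\mathbb E\|\hat w_k-x_k\|^2\ge c.$$

(b) Put $n=h^3$. There are a planar network with $20hn$ agents, and random $x$ and $\theta$ with $Q(\theta)\le N/n$, with the following property. If $T\le\sqrt M/\big(n^{1/3}(CD\log n)^C\big)$, every estimator of degree $D$ satisfies
$$\mathbb E\,[J(\hat w)-J(\theta)]\ge c.$$

In both parts, all $x_k$ and $\theta_k$ lie in $\mathbb B$ except with probability at most $Ne^{-M/2}$.

Theorem 2 is unconditional for polynomial estimators. For general efficient algorithms it is evidence of hardness rather than a proof.

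The barriers are not statistical. Both networks have at most $2^{3N}$ partitions into connected sets. Fix one with at most $N/n$ parts, and let $\bar y_k$ denote the sample means. The supremum of $\sum_k\langle\bar y_k-x_k,\theta_k\rangle$ over profiles constant on the parts has mean at most $N\sqrt{M/(nT)}$. It is also a $\sqrt{N/T}$-Lipschitz function of standard Gaussians. By concentration and a union bound, exhaustive least squares has excess risk $O(\sqrt{(1+M/n)/T})$.

### B. Patches and Parameters

First replace each agent by a path with one vertex per incident link, attaching the links in their cyclic order. One vertex of the path keeps the cost, and the others have cost zero. The new network is planar, has degree at most three, and has at most $6N$ vertices. Every profile lifts to it with the same $Q$. Since $\delta$ can be rescaled by a constant, we may assume that all degrees are at most three.

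A planar graph on $t$ vertices has an efficiently computable set of at most $\sqrt{8t}$ vertices whose removal leaves components of size at most $2t/3$ [16]. Split the network into these components and the individual separator vertices, and recurse.

For $s\ge1$, let $\mathcal P(s)$ consist of the maximal sets in this recursion that have at most $s$ agents. We call them *patches*. Patches are connected, and the partitions $\mathcal P(s)$ are nested. A split of a set of size $t>s$ cuts at most $3\sqrt{8/t}$ links per vertex. Summing this geometric series along the recursion gives
$$\#\{\text{links between different patches of }\mathcal P(s)\}\le CN/\sqrt s.\tag{3}$$

The algorithm runs separately on each patch of $\mathcal P(n^2)$, which we call a *region*. Until the last step of Section V, $N\le n^2$ denotes the size of one region. Bound (3) also holds within it.

For a sufficiently large absolute constant $C_2$, set
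$$L=\lceil4\log_2(2NM/\delta)\rceil,\qquad\epsilon=\delta/L,\qquad\eta=\epsilon^5/L^3,\qquad\Omega=C_2\epsilon^{-13},$$
$$i^\star=\lceil\delta^{-2}\rceil,\qquad R=\lceil\epsilon^{-4}\rceil,\qquad\beta=\Omega^{-10}\min\{n^{1/4}/\sqrt M,\ n/M\}.$$
A *batch* is the average of $\max\{1,\lceil\sigma^2/\beta\rceil\}$ fresh samples at an agent's current iterate. Its covariance is at most $\beta I_M$.

The *levels* are the sizes $s=n,n/4,n/16,\dots$ that satisfy $s\ge\Omega^{10}$. At each level, every $P\in\mathcal P(s)$ holds a subspace $V_P$, initially $\{0\}$.

- The *parent space* of $P$ is $\mathbb R^M$ at the first level. At later levels it is the subspace of the patch containing $P$ at the preceding level.
- $U_P$ is the orthogonal complement of $V_P$ in the parent space.
- $V_k$ is the subspace of the last-level patch containing $k$. If there are no levels, $V_k=\mathbb R^M$.

We put $d=M$ at the first level and $d=\Omega\sqrt s$ at the others. We shall check that $\dim U_P\le d$.

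### C. The Sweep

A *sweep* enlarges the subspaces of one level. It uses
$$\lambda=\eta\sqrt s,\qquad\Lambda_0=\eta n,\qquad\tau=1+\sqrt{\beta d}/\epsilon^2.$$
To produce a *draw* $z_k$, agent $k\in P$ projects a fresh batch onto $U_P$ and replaces the result by zero if its norm exceeds $\tau$. Superscripts denote independent draws.

Each patch $P$ keeps a *pool*, which initially contains all patches of the level. It performs the following round for $\Lambda=2^L\Lambda_0,2^{L-1}\Lambda_0,\dots,\Lambda_0$. Every step uses fresh draws, shared by all patches.

1. Let $\hat S$ be the symmetric part of $\sum_\ell\Pi_{U_P}z_\ell^{(1)}z_\ell^{(2)\mathsf T}\Pi_{U_P}$, summed over the agents in the pool. Let $E\subseteq U_P$ be spanned by the eigenvectors with eigenvalue above $\Lambda$, keeping at most $12s/\lambda$ of them. Put $F=\Pi_{U_P}-\Pi_E$.

2. For each $P'$ in the pool, let $\hat A$ be the median of $40L+1$ independent copies of
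$$\sum_{k\in P,\ \ell\in P'}\langle Fz_k^{(1)},z_\ell^{(3)}\rangle\,\langle Fz_k^{(2)},z_\ell^{(4)}\rangle.\tag{4}$$
Remove $P'$ from the pool if $\hat A\le50\lambda(|P|+|P'|)$.

Let $E_P$ be the sum of the $L+1$ subspaces $E$. At the end of the sweep, $V_P$ is replaced by $V_P+E_P$.

---

**Learning over a planar network with unknown clusters**

Initialize $w_{k,0}=0$ for all $k$. For $i=1,\dots,i^\star$:

1. For each level, from the largest patches to the smallest, choose $\rho$ uniformly from $\{0,\dots,R-1\}$. Perform $\rho$ sweeps at the iterates $w_{k,i-1}$.
2. Each agent takes a fresh batch $\hat g_k$ and lets $w_{k,i}$ be the projection of $w_{k,i-1}-\delta\,\Pi_{V_k}\hat g_k$ onto $\mathbb B$.

Output $\hat w_k=\frac1{i^\star}\sum_{i=0}^{i^\star-1}w_{k,i}$.

---

The subspaces are never reset. They only grow, and each stays inside its parent space.

## V. Excess-Risk Analysis

The aim is to show that the part of the gradients discarded by the projections has little correlation with any profile having few clusters.

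### A. Effect of One Sweep

Condition on the state at the start of a sweep. For $k\in P$, let $g_k$ be the projection of the current true gradient onto $U_P$, and let $r_k=\mathbb Ez_k$.

**Lemma 1 (Sweep).** We have $\|r_k-g_k\|\le2\epsilon^2$ and $\|r_k\|\le2$. Suppose that, for a sufficiently large absolute constant $C_1$,
$$\lambda\ge C_1(1+\beta\sqrt s+\beta^2d),\qquad\Lambda_0\ge C_1L\tau^2(1+\beta s/\lambda).\tag{5}$$
Then, with probability at least $1-e^{-L}$, there are numbers $a_{k\ell},b_{k\ell}$ such that
$$\langle r_k,r_\ell\rangle\le2\|\Pi_{E_P}r_k\|+a_{k\ell}+b_{k\ell}\tag{6}$$
for all $P$, $k\in P$ and $\ell$, and
$$\sum_{k\in P,\ \ell\in P'}a_{k\ell}^2\le101\lambda(|P|+|P'|)\ \text{ for all }P,P',\qquad\sum_{k,\ell}b_{k\ell}^2\le12\Lambda_0N.\tag{7}$$

*Proof.* See Appendix A. ∎

We verify the hypotheses. A level undergoes at most $i^\star R$ sweeps, so
$$\dim V_P\le12\,i^\star R(L+1)\sqrt s/\eta\le\Omega\sqrt s/2.\tag{8}$$
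Applied to the parent, whose size parameter is $4s$, this gives $\dim U_P\le d$.

At every level, the choice of parameters gives
$$\Omega^{10}\le s\le n,\qquad\beta\le\Omega^{-10},\qquad\beta^2d\le\Omega^{-19}\sqrt s,\qquad\beta d\le\Omega^{-9}n.$$
Moreover, $\Omega$ exceeds each of $1/\eta$, $\epsilon^{-4}$ and $C_1L$. The first right side in (5) is therefore at most $3\Omega^{-4}\sqrt s\le\lambda$. The second is at most
$$2\Omega^3(1+\beta d)(1+\beta\sqrt s)\le8\Omega^{-6}n\le\Lambda_0 .$$

### B. Structure of Planar Clusters

Fix a profile $\theta$ on the region, and put $\kappa=1+nQ(\theta)/N$. The objects in the next lemma appear only in the analysis. The algorithm does not compute them.

**Lemma 2 (Types and cells).** Let $1\le s\le n$. There are a set $\mathcal X$ of agents, a partition of the remaining agents into *cells*, and a partition of $\mathcal P(s)$ into *types*, with the following properties.

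1. The profile $\theta$ is constant on each cell, and each cell lies in the union of the patches of one type.
2. $|\mathcal X|\le C\kappa\epsilon N$, and there are at most $C\kappa L^3N/n$ cells.
3. If type $\mathcal T$ has $p_{\mathcal T}$ patches and $q_{\mathcal T}$ cells, then
$$\sum_{\mathcal T}p_{\mathcal T}q_{\mathcal T}\le\frac{C\kappa LN}{\epsilon\sqrt s}.$$

*Proof.* See Appendix B. ∎

Property 3 says that all patches of a type together meet hardly more clusters than one patch does. Property 2 says that most cells are nevertheless large.

### C. Accuracy of One Level

**Lemma 3 (Discarded gradients).** After a level has been processed in step 1 of the algorithm, let $g_k$ be the projection of $\nabla J_k(w_{k,i-1})$ onto the resulting $U_P$. For every fixed profile $\theta$,
$$\mathbb E\,\frac1N\sum_k\langle g_k,\theta_k\rangle\le C\kappa\epsilon .$$

*Proof.* First consider one sweep on the event of Lemma 1, with $g_k$ and $r_k$ taken at its start. Define its gain by
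$$G=\frac1N\sum_P\sum_{k\in P}\|\Pi_{E_P}g_k\|^2 .$$

Let $c_{k\ell}=1/|\mathcal C|$ if $k$ and $\ell$ lie in the same cell $\mathcal C$, and let $c_{k\ell}=0$ otherwise. Each row of this matrix sums to at most one. Each cell contributes exactly one to $\sum c_{k\ell}^2$. By the Cauchy–Schwarz inequality,
$$\sum_{k\notin\mathcal X}\langle r_k,\theta_k\rangle\le\sum_{\mathcal C}\Big\|\sum_{k\in\mathcal C}r_k\Big\|\le\Big(N\sum_{k,\ell}c_{k\ell}\langle r_k,r_\ell\rangle\Big)^{1/2}.\tag{9}$$

We insert (6) into the last sum. Its first term contributes at most $2N\sqrt G+4\epsilon^2N$.

For the second term, let $N_{\mathcal T}$ count the agents in type $\mathcal T$. By (7), the sum of $a_{k\ell}^2$ over pairs in that type is at most $202\lambda p_{\mathcal T}N_{\mathcal T}$. Hence
$$\sum c_{k\ell}a_{k\ell}\le\sum_{\mathcal T}\sqrt{202\lambda\,q_{\mathcal T}p_{\mathcal T}N_{\mathcal T}}\le\Big(202\lambda N\sum_{\mathcal T}p_{\mathcal T}q_{\mathcal T}\Big)^{1/2}\le CN\sqrt{\kappa\eta L/\epsilon}.$$

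For the third term,
$$\sum c_{k\ell}b_{k\ell}\le(C\kappa L^3N/n)^{1/2}(12\Lambda_0N)^{1/2}\le CN\sqrt{\kappa\eta L^3}.$$

Both bounds are at most $C\sqrt\kappa\,\epsilon^2N$. Adding the agents of $\mathcal X$ and replacing $r_k$ by $g_k$ in (9), we obtain
$$\frac1N\sum_k\langle g_k,\theta_k\rangle\le C\kappa\epsilon+CG^{1/4}.\tag{10}$$

Now imagine that all $R$ sweeps are performed, with gains $G_1,\dots,G_R$. The algorithm retains the state at the start of sweep $\rho+1$. Successive sweeps add mutually orthogonal subspaces, so $\sum_jG_j\le1$. By concavity, the average of $G_j^{1/4}$ is at most $R^{-1/4}\le\epsilon$.

Each sweep fails with probability at most $e^{-L}\le\epsilon$, and the left side of (10) never exceeds one. Averaging (10) over $\rho$ proves the lemma. ∎

### D. Proof of Theorem 1

The last level has $s<4\Omega^{10}$, so (8) gives $\dim V_k\le\Omega^6$. If there are no levels, then $\beta M\le\Omega^{-10}n<1$. In both cases $\beta\dim V_k\le1$, and therefore $\mathbb E\|\Pi_{V_k}\hat g_k\|^2\le2$.

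Write $\nabla_k=\nabla J_k(w_{k,i-1})$. Projection onto $\mathbb B$ is nonexpansive, so
$$\mathbb E\|w_{k,i}-\theta_k\|^2\le\mathbb E\|w_{k,i-1}-\theta_k\|^2-2\delta\,\mathbb E\langle\Pi_{V_k}\nabla_k,w_{k,i-1}-\theta_k\rangle+2\delta^2.$$
By telescoping, the expected inner product averages to at most $3\delta/2$ over $i$.

The subspaces only grow, and projection onto $\mathbb B$ only rescales. Thus $w_{k,i-1}\in V_k$, and convexity gives
$$J_k(w_{k,i-1})-J_k(\theta_k)\le\langle\Pi_{V_k}\nabla_k,w_{k,i-1}-\theta_k\rangle+\langle\nabla_k-\Pi_{V_k}\nabla_k,-\theta_k\rangle.$$

Because the subspaces are nested, $\nabla_k-\Pi_{V_k}\nabla_k$ is the sum over levels of the vectors $g_k$ of Lemma 3. There are at most $L$ levels. Applying the lemma to $-\theta$ bounds the expected network average of the last term by $C\kappa L\epsilon=C\kappa\delta$. Jensen's inequality now yields, in each region,
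$$\sum_k\big[\mathbb EJ_k(\hat w_k)-J_k(\theta_k)\big]\le C\delta\,\big(N+nQ(\theta)\big).\tag{11}$$

Return to the whole network. By (3), the regions are separated by at most $CN/n$ links. Cutting them creates at most that many additional clusters. Summing (11) over the regions and rescaling $\delta$ gives (2).

Each agent uses at most $Ci^\star RL^3$ batches. Since regions have at most $M^4$ agents, $L\le C\log(2M/\delta)$. This proves (1). All operations take place inside a region. They consist of polynomially many matrix products, medians and eigendecompositions, with draws relayed along the region's links. ∎

## VI. Lower Bounds for Low-Degree Estimators

### A. A Cumulant Bound

We write $\operatorname{cum}$ for the joint cumulant and use the following standard facts.

- It is multilinear.
- A cumulant of order $m$ is a linear combination of products of moments, indexed by set partitions. The absolute coefficients sum to at most $m^{2m}$.
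- It vanishes if its arguments split into two nonempty independent families. In particular, it vanishes if $m\ge2$ and one argument is constant.
- It equals the sum, over partitions of its arguments, of the joint cumulant of the conditional cumulants of the blocks. This is the law of total cumulance [24].

**Lemma 4 (Random covariance).** Let $\Sigma$ be a bounded random positive semidefinite matrix indexed by the agents. Given $\Sigma$, let the $M$ coordinates of $(x_k)_k$ be independent with law $\mathcal N(0,\Sigma/4M)$. Then every estimator of degree $D$ satisfies
$$\mathbb E\|\hat w_k-x_k\|^2\ge\mathbb E\|x_k\|^2-\sum_{m=1}^D\Big(\frac{T^2}M\Big)^mK_m(k),\tag{12}$$
where
$$K_m(k)=\sum_{k_1,\dots,k_{2m-1}}\operatorname{cum}\big(\Sigma_{kk_1},\Sigma_{k_2k_3},\dots,\Sigma_{k_{2m-2}k_{2m-1}}\big)^2.$$

*Proof.* Taking the conditional expectation of the estimator given the sample means increases neither its degree nor its error. We may thus assume that it observes $X=\sqrt T\,x$ in standard Gaussian noise.

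Theorem 2.2 of [19], in its cumulant form, states the following. For a scalar function $\phi$ of $X$, polynomials of degree $D$ have mean-square error at least
$$\mathbb E\phi^2-\sum_{j=0}^D\frac1{j!}\sum_{a_1,\dots,a_j}\operatorname{cum}(\phi,X_{a_1},\dots,X_{a_j})^2.$$
We apply this to every coordinate of $x_k$ and sum.

Condition on $\Sigma$ and use the law of total cumulance. Cumulants of an odd number of entries of $x$ vanish. A cumulant of $2m$ entries is a sum over the pairings in which paired entries have the same coordinate index. Each pairing contributes $(4M)^{-m}$ times the joint cumulant of the corresponding entries of $\Sigma$.

As a tensor, one pairing has squared norm $(4M)^{-2m}M^mK_m(k)$. By the triangle inequality, the term $j=2m-1$ is at most
$$\frac{((2m-1)!!)^2}{(2m-1)!}\,\frac{T^{2m-1}}{(16M)^m}\,K_m(k).$$
The first fraction is at most $2m$, which gives (12). ∎

In both constructions below, the cluster centers are independent $\mathcal N(0,I_M/4M)$ vectors. Each has expected squared norm $1/4$. By a chi-square bound, each leaves $\mathbb B$ with probability at most $e^{-M/2}$. This gives the last sentence of Theorem 2.

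### B. An Unpredictable Walk

In this section and in Appendices C and D, $L$ is the smallest power of two that is at least $4\log_2h$. Put $H=hL$, and note that $1+\log_2H\le L$.

Let $\zeta_{j,b}$ be independent and uniform on $[0,1]$. Define a process on the circle $\mathbb R/h\mathbb Z$ by taking $p(0)$ uniform and
$$p(t+1)-p(t)=\frac1L\sum_{j=0}^{\log_2H}\zeta_{j,\lfloor t/2^j\rfloor}.$$
Let $s(t)=\lfloor p(t)\rfloor\in\mathbb Z_h$. Its increments are $0$ or $1$. Every $p(t_0)$ is uniform and independent of the variables $\zeta$.

**Lemma 5 (Intersections).**

(a) Fix $t_0$ and sets $B_t\subseteq\mathbb Z_h$ of size at most six. Let $O$ count the times $t$ with $|t-t_0|\le H$ and $s(t)\in B_t$. Conditionally on $p(t_0)$, we have $\|O\|_m\le CL^2m$.

(b) Let $s'$ be an independent copy of $s$, let $n=h^3$, and put $Z=\sum_{t=0}^{n-1}\big(h\,\mathbf 1\{s(t)=s'(t)\}-1\big)$. Then $\|Z\|_m\le CL^2m^2h^2$.

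*Proof.* See Appendix C. ∎

### C. Proof of Theorem 2(a)

*The network.* Put $b=16L$. Take a two-layer grid made of $(h+1)\times(h/2)$ square blocks of side $4b+1$. The blocks form a *coarse grid*.

Within a block, *cross* $i\in\{0,\dots,4b\}$ consists of row $i$ of the upper layer and column $i$ of the lower layer. The crosses of a block are connected, partition the block, and are pairwise adjacent. Crosses with the same index in neighboring blocks are also adjacent.

Color the coarse edges properly with four colors, and give each color $b$ of the nonzero indices. A *lane* of a coarse edge is the union of the two crosses, one in each end block, that carry a given index of its color. Each edge has $b$ lanes, and all lanes are disjoint.

*The clusters.* Take $Lh$ independent copies of the walk. Fold each by $u(t)=\min\{s(t),h-1-s(t)\}$, where $s(t)\in\{0,\dots,h-1\}$. For $t=0,\dots,h-1$, the folded walk follows the vertical coarse edge from $(t,u(t))$ to $(t+1,u(t))$. If $u$ changes, it then follows the horizontal edge to $(t+1,u(t+1))$.

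If some edge is used by more than $b$ walks, set $x=0$. Otherwise, independently on each edge, assign distinct lanes uniformly at random to its walks. The lanes of one walk form a *wire*. Give each wire its own center, and put $x_k=0$ elsewhere.

Each wire is connected. The remaining agents are connected through the crosses of index zero. All these sets have at least $h$ agents.

The number of walks on an edge is binomial. Its mean is $b/8$ for a vertical edge and at most $b/4$ for a horizontal one. Thus some edge carries $b$ or more walks with probability at most $2h^2(e/4)^b\le h^{-20}$.

*The error.* At least a quarter of the agents lie in lanes of vertical edges. Fix such an agent $k$, on an edge of step $t_0$. Let $\mathcal F_j$ be the event that wire $j$ contains $k$ and that every edge carries at most $b-1$ other walks. These events are disjoint. By the preceding paragraph, their total probability is at least $1/10$.

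Condition on $\mathcal F_j$ and on the walks, lanes and centers of all other wires. Walk $j$ is then conditioned only on $u(t_0)$. Indeed, it cannot cause an overload, and the law of the other lanes does not depend on it. Given that it uses the edge of $k$, neither does its chance of receiving the lane of $k$.

Subtract the known signals of the other wires from the observations. Lemma 4 applies with $\Sigma_{\ell\ell'}=\mathbf 1\{\ell,\ell'\in\mathcal W\}$, where $\mathcal W\ni k$ is wire $j$.

Let $\mathcal W'$ be a conditionally independent copy. The two can share an edge at step $t$ only if $|u(t)-u'(t)|\le1$. Lanes have $O(L)$ agents, so Lemma 5(a) gives
$$\big\||\mathcal W\cap\mathcal W'|\big\|_m\le CL^3m.$$
We also have
$$\sum_{\ell_1,\dots,\ell_a}\mathbb P(\ell_1,\dots,\ell_a\in\mathcal W)^2=\mathbb E|\mathcal W\cap\mathcal W'|^a.$$
Expanding the cumulant into products of moments and using the triangle inequality, we get
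$$K_m(k)^{1/2}\le m^{2m}(CL^3m)^m.$$

Under the stated bound on $T$, the sum in (12) is at most $1/8$. The conditional error is therefore at least $1/8$, and the network-average error is at least $1/320$. ∎

### D. Proof of Theorem 2(b)

Take the cylindrical grid $\mathbb Z_{4h}\times\{0,\dots,5n-1\}$, which is planar. Call the $hn$ agents $k=(4y,5t)$ *informative*. Draw one walk $s$, centers $\omega_a$ for $a\in\mathbb Z_h$, and independent uniform signs $\varepsilon_k$. An informative agent has *label* $a(k)=y-s(t)$ and vector $x_k=\varepsilon_k\omega_{a(k)}$. All other agents have $x_k=0$.

*The comparison profile.* For each label $a$ and each sign, construct a path that meets column $5t$ in row $4(a+s(t))\pm1$. If $s(t+1)=s(t)$, all paths run straight through the next four columns. Otherwise each moves up one row within each of those columns. The paths enter every column on alternate rows, so they remain disjoint.

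Each informative agent is adjacent to both paths of its label. Attach it to the one with its sign. Attach the remaining agents, one at a time, to any adjacent set, without regard to the centers. This yields $2h$ connected sets. On the set with label $a$ and sign $\pm$, put $\theta_k=\pm\omega_a/20$. Since $N=20hn$,
$$\sum_k\mathbb E\|\theta_k-x_k\|^2=\sum_k\mathbb E\|x_k\|^2-\frac N{1600}.\tag{13}$$

*The error.* Lemma 4 applies with $\Sigma_{k\ell}=\varepsilon_k\varepsilon_\ell\mathbf 1\{a(k)=a(\ell)\}$ on the informative agents.

**Lemma 6 (Cumulants on the cylinder).** The average of $K_m(k)$ over the informative agents is at most $(CmL)^{Cm}h^{2m}$.

*Proof.* See Appendix D. ∎

Recall that $h=n^{1/3}$. Under the stated bound on $T$, the sum in (12) averages to at most $1/160$ over the informative agents. Therefore
$$\sum_k\mathbb E\|\hat w_k-x_k\|^2\ge\sum_k\mathbb E\|x_k\|^2-\frac N{3200}.$$
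Comparison with (13) completes the proof. ∎

## VII. Conclusions

On a planar network whose connected clusters have average size at least $M^2$, polylogarithmically many samples per agent suffice to approach the risk of the clustered solution in polynomial time. This holds for all convex Lipschitz costs under independent noise of bounded variance. Low-degree estimators cannot achieve the same once a second layer lets clusters cross.

The results have limits. The guarantee concerns the network average rather than every agent. The exponent of $\log M/\delta$ in (1) is large, and the algorithm relays data over many hops between samples, so it is not a practical replacement for diffusion. Finally, Theorem 1 reaches polylogarithmic sample size at cluster size $M^2$, while Theorem 2(b) rules this out for low-degree estimators only below about $M^{3/2}$. We have not closed this gap.

## Appendix A: Proof of Lemma 1

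*Truncation.* Drop the agent index, and write the projected batch as $g+\xi$, with $\operatorname{Cov}\xi\preceq\beta\Pi_U$. Truncation requires $\|\xi\|>\sqrt{\beta d}/\epsilon^2$. By Markov's inequality, it has probability $\pi\le\epsilon^4\le1/4$.

We have $r=(1-\pi)g-e$, where $e=\mathbb E[\xi\,\mathbf 1_{\rm truncated}]\in U$. The Cauchy–Schwarz inequality in each direction gives $\|e\|\le\sqrt{\beta\pi}$. Hence $\|r-g\|\le2\epsilon^2$ and $\|r\|\le2$. Also $gg^{\mathsf T}\preceq4(rr^{\mathsf T}+ee^{\mathsf T})$, so
$$\mathbb Ezz^{\mathsf T}\preceq gg^{\mathsf T}+\beta\Pi_U\preceq4rr^{\mathsf T}+2\beta\Pi_U.\tag{14}$$

Fix $P$ and write $\Pi=\Pi_{U_P}$. We prove by induction that at the start of the round with parameter $\Lambda$,
$$\text{the pool contains at most }s\Lambda/\lambda\text{ agents}.\tag{15}$$
This holds initially because $2^L\Lambda_0\ge N$ and $\lambda\le s$. Each step below is analyzed conditionally on all earlier draws.

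*Step 1 of a round.* Let $S=\sum_\ell\Pi r_\ell r_\ell^{\mathsf T}\Pi$, summed over the pool, and let $W=(S+\Lambda I_M)^{-1/2}$. The matrices
$$X_\ell=W\Pi\big(z_\ell^{(1)}z_\ell^{(2)\mathsf T}-r_\ell r_\ell^{\mathsf T}\big)\Pi W$$
are independent and centered, with norm at most $B=2\tau^2/\Lambda$. Both $\mathbb EX_\ell X_\ell^{\mathsf T}$ and $\mathbb EX_\ell^{\mathsf T}X_\ell$ are bounded by $(\tau^2/\Lambda)\,W\Pi\,\mathbb E[z_\ell z_\ell^{\mathsf T}]\,\Pi W$. By (14) and (15), their sums have norm at most
$$v=(\tau^2/\Lambda)(4+2\beta s/\lambda).$$

The matrix Bernstein inequality [25, Theorem 1.6] states that
$$\mathbb P\Big(\Big\|\sum_\ell X_\ell\Big\|\ge t\Big)\le2M\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).$$
For $t=1/2$, condition (5) makes this at most $e^{-5L}$. Outside that event,
$$\hat S\preceq\tfrac32S+\tfrac12\Lambda I_M,\qquad S\preceq2\hat S+\Lambda I_M.$$

By the first inequality, every unit eigenvector $f$ of $\hat S$ with eigenvalue above $\Lambda$ has $f^{\mathsf T}Sf>\Lambda/3$. Since $\operatorname{Tr}S\le4s\Lambda/\lambda$, there are at most $12s/\lambda$ such eigenvectors, and all are kept. The second inequality then gives $FSF\preceq3\Lambda F$.

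Define
$$f_{k\ell}=\langle Fr_k,r_\ell\rangle,\qquad A(P')=\sum_{k\in P,\ \ell\in P'}f_{k\ell}^2.$$
It follows that
$$\sum_{P'\text{ in the pool}}A(P')=\sum_{k\in P}r_k^{\mathsf T}FSFr_k\le12\Lambda|P|.\tag{16}$$

*Step 2 of a round.* Fix $P'$, and put $A=A(P')$ and $m=|P|+|P'|\le2s$. Statistic (4) is the Frobenius inner product of the independent matrices
$$X=\sum_{k\in P}Fz_k^{(1)}z_k^{(2)\mathsf T}F,\qquad Y=\sum_{\ell\in P'}z_\ell^{(3)}z_\ell^{(4)\mathsf T}.$$
Their means $\bar X,\bar Y$ are positive semidefinite, and $\langle\bar X,\bar Y\rangle=A$. The variance of (4) equals
$$\mathbb E\langle X-\bar X,\bar Y\rangle^2+\mathbb E\langle\bar X,Y-\bar Y\rangle^2+\mathbb E\langle X-\bar X,Y-\bar Y\rangle^2.$$

Put $\Phi_k=F\,\mathbb E[z_kz_k^{\mathsf T}]F$ and $\Psi_\ell=\mathbb E[z_\ell z_\ell^{\mathsf T}]$. By independence across agents, the first term is at most $\sum_k\operatorname{Tr}[(\Phi_k\bar Y)^2]\le\sum_k(\operatorname{Tr}\Phi_k\bar Y)^2$. Likewise, the second is at most $\sum_\ell(\operatorname{Tr}\Psi_\ell\bar X)^2$. The third is at most $\sum_{k,\ell}(\operatorname{Tr}\Phi_k\Psi_\ell)^2$. From (14),
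$$\operatorname{Tr}\Phi_k\bar Y\le4\sum_\ell f_{k\ell}^2+8\beta m,\qquad\operatorname{Tr}\Psi_\ell\bar X\le4\sum_kf_{k\ell}^2+8\beta m,$$
$$\operatorname{Tr}\Phi_k\Psi_\ell\le C(f_{k\ell}^2+\beta+\beta^2d).$$
Since $f_{k\ell}^2\le16$, the variance is at most
$$C\big(mA+\beta^2sm^2+\beta^4d^2m^2\big)\le(A+\lambda m)^2/16,$$
where the last step uses (5).

Apply Chebyshev's inequality to each copy and Hoeffding's inequality to the median. Except with probability $e^{-5L}$,
$$|\hat A-A|\le(A+\lambda m)/2.$$
A removed patch then has $A\le101\lambda m$, and a retained patch has $A>33\lambda m\ge24\lambda|P'|$. By (16), the retained patches contain at most $s\Lambda/(2\lambda)$ agents. This is (15) for the next round.

*Conclusion.* There are at most $(L+1)(N+N^2)$ failure events, with total probability at most $e^{-L}$. Suppose that none occurs.

If $P'$ was removed from the pool of $P$, take $a_{k\ell}=f_{k\ell}$ from the round of removal and $b_{k\ell}=0$. Otherwise take $b_{k\ell}=f_{k\ell}$ from the last round and $a_{k\ell}=0$. Bounds (7) follow from the bound on removed patches and from (16). In every round, $r_k=\Pi_Er_k+Fr_k$ with $E\subseteq E_P$, which gives (6). ∎

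## Appendix B: Proof of Lemma 2

*A counting bound.* Consider any $q$ disjoint connected sets and an integer $j\ge1$. Count the ordered pairs of these sets, equal pairs included, that meet a common patch which meets at most $j$ of the sets. We claim that
$$\text{there are at most }18jq\text{ such pairs}.\tag{17}$$

This is clear for $j=1$. For $j\ge2$, fix one such patch as a witness for each unordered pair of distinct sets. Select each set independently with probability $1/j$. Call a pair *isolated* if its members are exactly the selected sets that meet its witness. This has probability at least $j^{-2}(1-1/j)^{j-2}\ge1/(ej^2)$.

The witness of an isolated pair is connected. It therefore contains a path between the two sets whose interior avoids all selected sets. Different isolated pairs have different witnesses, so these paths are disjoint.

The isolated pairs thus form a simple graph on the selected sets that is a minor of the network, and hence planar. It has at most $3q/j$ edges in expectation. There are consequently at most $3ejq$ unordered pairs, and (17) follows.

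*Strands.* Split every cluster of $\theta$ into connected sets of at most $3n$ agents, all but one of which have at least $n$ agents. To do so, root a spanning tree at a leaf. While more than $3n$ vertices remain, remove a minimal rooted subtree with at least $n$ vertices. It has at most $3n$ vertices because degrees are at most three.

Call the resulting sets *strands*. Their number $q$ is at most $Q(\theta)+N/n=\kappa N/n$. Let $\mathcal S(P)$ be the set of strands that meet $P$. The number of patches met by a strand is at most one more than the number of its internal links that join different patches. By (3) and $s\le n$,
$$\sum_P|\mathcal S(P)|\le q+CN/\sqrt s\le C\kappa N/\sqrt s.\tag{18}$$

*The exceptional set.* The *class* of $P$ is the power of two $j$ with $j/2<|\mathcal S(P)|\le j$. There are at most $L$ classes. Put $\Gamma=L/\epsilon$.

Call a strand *crowded* if, for some $j$, it shares patches of class $j$ with more than $\Gamma j$ strands, itself included. By (17), at most $18Lq/\Gamma$ strands are crowded. Let $\mathcal X$ be their union. Then $|\mathcal X|\le54\kappa\epsilon N$.

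*Leaders.* Let $\mathcal S^+(P)$ consist of the strands in $\mathcal S(P)$ that are not crowded. Give the strands independent priorities, uniform on $[0,1]$. If $\mathcal S^+(P)$ is nonempty, its member with the smallest priority is the *leader* of $P$. With probability at least $1-Ne^{-L}\ge3/4$, the leader of every $P$ has priority at most $L/|\mathcal S^+(P)|$.

On that event, consider the distinct pairs formed by the leader of a patch $P$ and a member of $\mathcal S^+(P)$. Let $i$ be the power of two with $i/2<|\mathcal S^+(P)|\le i$. The pair is one of the at most $18iq$ pairs counted by (17) for the uncrowded strands. Its first member has priority at most $2L/i$.

Summed over $i$, the expected number of pairs with these two properties is at most $36L^2q$. By Markov's inequality, we can fix priorities for which there are at most $72L^2q$ leader–member pairs.

*Types and cells.* Two patches have the same type if they have the same class and the same leader. A patch without a leader forms its own type. A cell is a nonempty intersection of an uncrowded strand with the union of the patches of a type. Property 1 is immediate.

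A cell is determined by a class and a leader–member pair. There are thus at most $72L^3q$ cells, which completes property 2.

Leaders are not crowded, so a type of class $j$ has at most $\Gamma j$ cells. This is at most $2\Gamma|\mathcal S(P)|$ for each of its patches $P$. Summing over patches and using (18) gives property 3. ∎

## Appendix C: Proof of Lemma 5

(a) Take times $t_0<t_1<\dots<t_m\le t_0+H$, and put $r=t_m-t_{m-1}$. The interval $[t_{m-1},t_m)$ contains an aligned dyadic interval of length $2^j>r/4$.

Condition on $p(t_0)$ and on all variables $\zeta$ except the one belonging to that interval. The positions at $t_1,\dots,t_{m-1}$ are then fixed, while $p(t_m)$ is uniform on an arc of length $2^j/L\le h$. Hence $s(t_m)\in B_{t_m}$ with conditional probability at most $24L/r$.

Iterate this bound and sum over the gaps. With $O_+$ counting the hits after $t_0$, we get
$$\mathbb E\binom{O_+}m\le\big(24L(1+\ln H)\big)^m\le(24L^2)^m.$$
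Thus $\mathbb E\big(1+1/(48L^2)\big)^{O_+}\le2$, which implies $\|O_+\|_m\le CL^2m$. Times before $t_0$ are treated symmetrically.

(b) The block length $H$ divides $n$. Split $Z$ into sums $Z_b$ over the time blocks $[bH,(b+1)H)$. Each has mean zero. Conditioning on $s'$ and applying (a) gives $\|Z_b\|_m\le ChL^2m$.

Across one block, the variable at the largest scale shifts $p$ uniformly around the whole circle. Hence the $Z_b$ with even $b$ are independent, as are those with odd $b$. For $m\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $m$-norm of a sum of independent centered variables by $C\sqrt m\,(\sum_b\|Z_b\|_m^2)^{1/2}$. There are at most $h^2$ blocks, so the claim follows. The case $m=1$ follows from $m=2$. ∎

## Appendix D: Proof of Lemma 6

The random signs give $K_1(k)=1$. Let $m\ge2$. The sum $\sum_kK_m(k)$ runs over all sequences of $m$ ordered pairs of informative agents, which we regard as edges. A loop gives a constant argument and contributes nothing.

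*Removing the signs.* Condition on the walk and apply the law of total cumulance. The conditional cumulant of a block of edges is a product of two factors. One is the cumulant of the variables $\varepsilon_k\varepsilon_\ell$. The other is the indicator that each edge joins equal labels.

The first factor vanishes unless the block is connected, by independence. It also vanishes unless all degrees are even, as one sees by flipping one sign. A contributing block therefore has at least two vertices, and no more vertices than edges.

For a tuple of agents, let $Y$ be the indicator that all its labels agree. There are at most $m^m$ partitions into blocks, and the product of the sign cumulants is at most $m^{2m}$ in absolute value. There are at most $m^{2m}$ ways to identify the $2m$ endpoints with positions in the vertex lists of their blocks. By the Cauchy–Schwarz inequality,
$$\sum_kK_m(k)\le m^{8m}\max\mathcal D,\qquad\mathcal D=\sum\operatorname{cum}(Y_1,\dots,Y_q)^2.\tag{19}$$
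The sum defining $\mathcal D$ runs over all $q$ tuples of informative agents with lengths $\alpha_1,\dots,\alpha_q$, repetitions allowed. The maximum is over $q\ge1$ and $\alpha_i\ge2$ with $A=\sum_i\alpha_i\le m$.

*Fourier expansion.* For a tuple of $\alpha$ agents $(4y_j,5t_j)$,
$$Y=h^{1-\alpha}\sum_{f\in\mathbb Z_h^\alpha,\ \sum f_j=0}e^{2\pi\mathrm i\sum_jf_jy_j/h}\,\chi_f,\qquad\chi_f=e^{-2\pi\mathrm i\sum_jf_js(t_j)/h}.$$
Multilinearity and Parseval's identity in the $A$ variables $y$ give
$$\mathcal D=h^{2q-A}\sum_t\ \sum_{f^1,\dots,f^q}\big|\operatorname{cum}(\chi_{f^1},\dots,\chi_{f^q})\big|^2.$$

Fix the set of positions with nonzero frequency, and let $p$ be its size. There are at most $2^m$ such sets. If $q\ge2$, the cumulant vanishes whenever some $f^i$ is zero. A nonzero $f^i$ has at least two nonzero entries, because its entries sum to zero. Hence $p\ge2q$ when $q\ge2$.

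The times at the other positions contribute a factor $n^{A-p}$. For the remaining sum, drop the constraints $\sum_jf_j^i=0$ and expand the cumulant into products of moments. For any $p'$ positions,
$$\sum_{t_1,\dots,t_{p'}}\ \sum_{f_1,\dots,f_{p'}\ne0}\Big|\mathbb E\,e^{-2\pi\mathrm i\sum_jf_js(t_j)/h}\Big|^2=\mathbb EZ^{p'},$$
since $\sum_{f\ne0}e^{2\pi\mathrm if(s'(t)-s(t))/h}=h\,\mathbf 1\{s(t)=s'(t)\}-1$.

By Lemma 5(b) and the triangle inequality, the fixed set of positions contributes at most
$$h^{2q-A}\,n^{A-p}\,m^{4m}(CL^2m^2h^2)^p\le(CmL)^{Cm}\,h^{2A+2q-p}$$
to $\mathcal D$, where we used $n=h^3$. The exponent of $h$ is at most $2m$ if $q\ge2$, and at most $2m+2$ if $q=1$. Substituting into (19) and dividing by the number $h^4$ of informative agents proves the lemma. ∎
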